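\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Solving Signed Parametric Polynomial Inequalities\\ with the Fewest Additions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems of strict polynomial inequalities whose coefficients are
independent parameters with prescribed signs. Hong and Sturm characterized the
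systems that have a positive solution for all parameter values, and gave such a
solution as a rational function. For every such system we determine the exact
number of additions and subtractions needed to compute a solution, when
multiplications, divisions, and sign tests are free. If roots are free as well,
this number is the largest excess, over all subsystems, of the number of
negative terms over the dimension of the Minkowski sum of the Newton polytopes.
Without roots, it is the largest such excess modulo a prime, except that an
explicit determinant condition can raise it by one. The excesses are computable
in polynomial time, but deciding on the extra addition is NP-hard. In
particular, the existence of a solution that is monomial in the coefficients is
decidable in polynomial time for rational exponents and NP-complete for integer
exponents.
\end{abstract}

\section{Introduction}

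We ask how simple a parametric positive solution of a system of signed
parametric polynomial inequalities can be. Two trinomials illustrate the
question:
\[
  g(x)=c_1x^5-c_2x^2+c_3,\qquad h(x)=c_1x^3+c_2x^2-c_3.
\]
We want a formula in $c_1,c_2,c_3>0$ whose value is always a positive solution.
For $g>0$ the Laurent monomial $x=c_2^2/(c_1c_3)$ works, because it gives
$g/(c_2x^2)=m-1+m^{-1}$ with $m=c_2^5/(c_1^2c_3^3)$. For $h>0$ one can take
$(c_3/c_2)^{1/2}$ or $1+c_3/c_2$. We will see that no Laurent monomial works for
$h$, so that either a root or an addition is unavoidable.

Hong and Sturm \cite{HS} characterized the systems that have a parametric
positive solution. They showed that these are exactly the systems on which the
subtropical search for positive solutions succeeds, a method used in reaction
network analysis and SMT solving \cite{St,FOSV}. Their solution has the form
$t^n$, where $t$ contains a summand for each pair of a positive and a negative
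term in the same inequality. Yet they solve their opening example by a quotient
of two coefficients, which that formula does not produce. This raises the
question how many additions are really needed. In logarithmic coordinates,
products and powers are linear, so that additions are the only nonlinear
arithmetic steps. A solution without additions is a power law in the parameters.

Later work on positive solutions for whole families of coefficients, such as
\cite{BDG,DM}, concerns existence and uniqueness for equations. The number of
additions needed to compute a \emph{given} function is a classical subject; see
Kedem \cite{Ke} and Kirkpatrick and Kedem \cite{KK} for lower bounds. Grigoriev
and Karpinski \cite{GK} proved this number computable when roots are allowed,
and described the case without roots as open. In our problem the function is not
given, and we minimize over all solutions. We are not aware of earlier results
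on that minimum beyond the upper bound contained in \cite{HS}.

Our main contribution is an exact formula for the minimum, with and without
roots, for every system that has a parametric positive solution. With roots it
is a Hall-type deficiency $\delta_0$ of the exponents. Without roots it is
\[
  \max\{\delta_*,\ \delta_0+\omega\},
\]
where $\delta_*$ is the largest deficiency modulo a prime and
$\omega\in\{0,1\}$ is read off from certain determinants. The lower bound holds
on every single input, even for programs with subtraction and branching. It is
attained by a subtraction-free formula, namely a monomial multiplied by a power
of one sum. We do not minimize the exponents in that formula.

The main difficulty is to pass from conditions modulo each prime to integer
exponents while preserving positivity. We settle this by a local--global
principle whose only obstruction is $\omega$. Several tools are borrowed. The
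lower bound starts from the scaling argument of dimensional analysis, in the
spirit of \cite{Ke,KK}. The upper bound estimates sums by geometric means, as in
geometric programming \cite{Du}. We also use Rado's theorem \cite{Ra,Pe} and a
block decomposition of Dulmage--Mendelsohn type, for which see \cite{Mu}. Our
deficiency is analogous to the maximum deficiency of a propositional formula
\cite{FKS}.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:main} states and
proves the main theorem and gives examples. Section~\ref{sec:cons} applies it to
monomial solutions and determines the complexity of computing the minimum.

\section{Notation}\label{sec:notation}

We begin with the data that will matter, in an example.

\begin{example}\label{ex:run}
The following system is taken from \cite[Example~5]{HS}:
\begin{align*}
  f_1&=-c_{11}x_1^5+c_{12}x_1^2x_2-c_{13}x_1^2+c_{15}x_2^2,\\
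  f_2&=c_{21}x_1^5+c_{22}x_1^2x_2+c_{23}x_1^2-c_{24}x_2^3.
\end{align*}
It has three negative terms. The differences of the exponent vectors of $f_1$
include $(3,0)$, $(0,1)$, and $(-2,2)$, and those of $f_2$ include $(3,0)$,
$(0,1)$, and $(-2,3)$. Each triple spans the plane over every field. So the
number of negative terms exceeds the dimension by one. The solution in \cite{HS}
uses seven additions, and we will find that the minimum is one.
\end{example}

In general, a \emph{signed parametric system} $f=(f_1,\dots,f_u)$ in
$x_1,\dots,x_d$ is given by
\[
  f_i=\sum_{j\in P_i}c_jx^{e_j}-\sum_{k\in N_i}c_kx^{e_k},
\]
where the sets $P_i$ and $N_i$ of \emph{terms} are pairwise disjoint, the $c_j$
are distinct positive parameters, and the $e_j\in\Z^d$ are row vectors, not
necessarily distinct. Multiplying $f_i$ by a monomial in $x$ changes none of the
notions below, so negative exponents are harmless. We assume $N_i\ne\emptyset$,
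since a nonzero $f_i$ without negative terms can be discarded.

Put $T_i=P_i\cup N_i$, and let $P$, $N$, $T$ be the unions over all $i$. Let $E$
be the $T\times d$ matrix with rows $e_j$, and let $i(k)$ be the index with
$k\in T_{i(k)}$. For $I\subseteq\{1,\dots,u\}$ put $\nu(I)=\sum_{i\in I}|N_i|$,
and put $\nu=|N|$. We write $c^b=\prod_jc_j^{b_j}$, and $c^M$ for the vector of
monomials given by the rows of a matrix $M$. For a scalar $r$ we write
$r^n=(r^{n_1},\dots,r^{n_d})$. The symbol $\circ$ is the componentwise product.

A \emph{parametric positive solution} is a function $z:\R_{>0}^T\to\R_{>0}^d$
with $f(z(c))>0$ for all $c$. If one exists, we call $f$ \emph{solvable}. A
\emph{selection} $\sigma$ assigns to each $k\in N$ a term
$\sigma(k)\in P_{i(k)}$. By \cite[Theorem~4]{HS}, $f$ is solvable if and only if
there are a selection $\sigma$ and $n\in\Z^d$ with
\begin{equation}\label{eq:HS}
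  (e_{\sigma(k)}-e_k)\cdot n\ge1\quad\text{for all }k\in N.
\end{equation}

\section{Main Result}\label{sec:main}

\begin{defn}[Additive complexity]
A \emph{$\Z$-program} is a computation tree with inputs $c_j$, real constants,
the operations $+$, $-$, $\times$, $/$, and branching on the sign of a computed
value. A \emph{$\Q$-program} may also raise positive values to fixed rational
powers. Both $+$ and $-$ count as \emph{additions}, and all other steps are
free. For solvable $f$ and $K\in\{\Z,\Q\}$, let $\add_K(f)$ be the least $a$
such that some $K$-program computes a parametric positive solution with at most
$a$ additions on each input.
\end{defn}

\begin{defn}[Deficiencies]
For a field $\F$, let $V_I(\F)\subseteq\F^d$ be spanned by all $e_j-e_l$ with
$j,l\in T_i$ and $i\in I$. Put $V_I=V_I(\Q)$. With $I$ ranging over all subsets
of $\{1,\dots,u\}$, including $\emptyset$, and $p$ over the primes, define
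\[
  \delta_0=\max_I\bigl(\nu(I)-\dim V_I\bigr),\quad
  \delta_p=\max_I\bigl(\nu(I)-\dim V_I(\F_p)\bigr),\quad
  \delta_*=\max_p\delta_p.
\]
\end{defn}

Note that $\dim V_I$ is the dimension of the Minkowski sum of the Newton
polytopes of the $f_i$ with $i\in I$, and that $\delta_p\ge\delta_0\ge0$.

\begin{defn}[Obstructed blocks]
Call $I$ \emph{critical} if $\nu(I)-\dim V_I=\delta_0$. Fix a maximal chain
$I_0\subsetneq\dots\subsetneq I_q$ of critical sets, and put
$W_\beta=V_{I_\beta}\cap\Z^d$. For $1\le\beta\le q$, the set
$J_\beta=I_\beta\setminus I_{\beta-1}$ is a \emph{block}. The lattice
$W_\beta/W_{\beta-1}$ has rank $\nu(J_\beta)$. After fixing a basis of it, each
selection $\sigma$ for the inequalities in $J_\beta$ has a determinant
\[
  D_\sigma=\det\,(e_{\sigma(k)}-e_k)_{k\in N,\ i(k)\in J_\beta}.
\]
The block is \emph{obstructed} if no two $D_\sigma$ have opposite signs and no
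$D_\sigma$ equals $\pm1$. Put $\omega=1$ if some block is obstructed, and
$\omega=0$ otherwise.
\end{defn}

\begin{theorem}[Main]\label{th:main}
Let $f$ be a solvable signed parametric system. Then
\[
  \add_\Q(f)=\delta_0,\qquad \add_\Z(f)=\max\{\delta_*,\ \delta_0+\omega\}.
\]
Moreover, for $K\in\{\Z,\Q\}$ and $a=\add_K(f)$ the following hold.
\begin{enumerate}[(i)]
\item Every $K$-program that computes a parametric positive solution performs at
  least $a$ additions on every input $c>0$.
\item There are $M\in K^{d\times T}$, $n\in\Z^d$, and $b_0,\dots,b_a\in K^T$
  with $b_0+\dots+b_a=0$ such that
  \[
    z(c)=c^M\circ(2t)^n,\quad\text{where}\quad t=c^{b_0}+\dots+c^{b_a},
  \]
  is a parametric positive solution. The base $2t$ may be replaced by any
  $r\ge2t$.
\end{enumerate}
\end{theorem}

We first translate the theorem into a statement on integer matrices. We then
treat a single block, and finally assemble the blocks.

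\subsection{From Programs to Matrices and Back}

Let $\varepsilon_j$ be the unit vectors of $\Z^T$. Let $L_i\subseteq\Z^T$
consist of the vectors that are supported on $T_i$ and have coordinate sum zero.
A \emph{frame} is an $N\times T$ matrix $X$ whose $k$-th row lies in
$L_{i(k)}\otimes\R$. Write $X_N$ for its columns indexed by $N$. If $X_N$ is
invertible, then the \emph{normal form} $Y=-X_N^{-1}X$ is a frame with rows
\begin{equation}\label{eq:rows}
  y_k=\sum_{j\in P_{i(k)}}\lambda_{kj}\varepsilon_j-\varepsilon_k,
  \qquad\sum_j\lambda_{kj}=1.
\end{equation}
Such a frame $X$ is \emph{admissible} if all $\lambda_{kj}\ge0$, and
\emph{strictly admissible} if all $\lambda_{kj}>0$. An admissible frame is
\emph{feasible} if $YEn>0$ for some $n\in\R^d$. These properties depend only on
the row space of $X$.

A selection gives the admissible frame with rows
$\varepsilon_{\sigma(k)}-\varepsilon_k$. Perturbing the selection in
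\eqref{eq:HS} shows that, for solvable $f$, the strictly admissible feasible
frames form a nonempty open cone in the space of frames.

For an integer frame $X$, let $\gen_K(X)$ be the least number of generators of
the $K$-module $K^N/XE\,K^d$. By the Smith normal form,
\begin{equation}\label{eq:gen}
  \gen_\Q(X)=\nu-\rank XE,\qquad
  \gen_\Z(X)=\max_p\,(\nu-\rank_pXE),
\end{equation}
where $\rank_p$ is the rank modulo $p$.

\begin{lemma}\label{le:lower}
Suppose that a $K$-program computes a parametric positive solution and performs
$a$ additions on some input $c>0$. Then there is an admissible integer frame $X$
with $\gen_K(X)\le a$.
\end{lemma}

\begin{proof}
Assign a row vector $\wt(v)\in K^T$ to each value $v$ computed in this run.
Inputs have $\wt(c_j)=\varepsilon_j$, and constants have weight $0$. Products,
quotients, and powers receive the sum, the difference, and the corresponding
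multiple of the weights. For an addition put $\wt(v\pm v')=\wt(v)$, and record
$\wt(v)-\wt(v')$ as a row of a matrix $B\in K^{a\times T}$. Let the rows of
$M\in K^{d\times T}$ be the weights of the outputs.

Let $\xi\in\R^T$ with $B\xi=0$, and run the program on $c\circ\exp(\xi)$. By
induction along the run, each value $v$ is multiplied by $\exp(\wt(v)\xi)>0$,
and the same branches are taken. So the $j$-th term of $f$, evaluated at the
output, is multiplied by $\exp((U\xi)_j)$, where $U=\mathrm{Id}+EM$.

Fix $k\in N_i$. No $\xi\in\ker B$ satisfies $(U\xi)_k>(U\xi)_j$ for all
$j\in P_i$, because a large multiple of it would make $f_i$ negative at the
output. By Gordan's theorem over $\Q$, there are rational $\lambda_{kj}\ge0$
with sum one such that the vector $y_k$ in \eqref{eq:rows} satisfies $y_kU\xi=0$
for all $\xi\in\ker B$.

For each $i$, take a basis of the lattice of all integer vectors in the span of
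the $y_k$ with $k\in N_i$. Together these bases are the rows of an admissible
integer frame $X$. They span a direct summand of $\Z^T$, so $XK^T=K^N$. The
matrix $XU$ vanishes on $\ker B$ and hence has rank at most $a$. Thus $XUK^T$ is
generated by $a$ elements. Finally, $X=XU-XEM$ gives $K^N=XUK^T+XE\,K^d$.
\end{proof}

\begin{lemma}\label{le:upper}
Let $X$ be a feasible integer frame and $a=\gen_K(X)$. Then $f$ has a parametric
positive solution as in Theorem~\ref{th:main}(ii).
\end{lemma}

\begin{proof}
Let the columns of $H\in K^{N\times a}$ generate $K^N/XE\,K^d$. Expressing the
columns of $X$ in these generators, we find $B\in K^{a\times T}$ and
$M\in K^{d\times T}$ with $X(\mathrm{Id}+EM)=HB$. Let $b_1,\dots,b_a$ be the rows
of $B$, and put $b_0=-b_1-\dots-b_a$ and $\gamma=\log c$. The numbers
$b_l\gamma$ sum to zero and are at most $\log t$. Hence $\log t\ge0$ and
$|b_l\gamma|\le a\log t$. So there is a constant $C\ge0$, independent of $c$,
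such that all entries of $-X_N^{-1}HB\gamma$ are at least $-C\log t$.

By feasibility we can choose $n\in\Z^d$ such that all entries of $YEn$ are at
least $C+\nu$. Let $r\ge2t$ and $x=c^M\circ r^n$. The logarithms of the numbers
$c_jx^{e_j}$ form the vector $w=(\mathrm{Id}+EM)\gamma+(\log r)En$, and
\[
  Yw=-X_N^{-1}HB\gamma+(\log r)\,YEn.
\]
For each $k\in N$ it follows that
\[
  \max_{j\in P_{i(k)}}w_j-w_k\ \ge\ y_kw\ \ge\ -C\log t+(C+\nu)\log r
  \ \ge\ \nu\log2\ >\ \log\nu.
\]
Thus the largest positive term of $f_i$ exceeds $\nu$ times the absolute value
of each negative term of $f_i$, and $f_i(x)>0$.
\end{proof}

It remains to minimize $\gen_K(X)$. We use the defect form of Rado's theorem
\cite{Ra,Pe}: for subspaces $U_1,\dots,U_m$ of a finite-dimensional vector
space, the largest rank of a family of vectors, one from each $U_k$, is
\[
  m-\max_{S\subseteq\{1,\dots,m\}}\Bigl(|S|-\dim\sum_{k\in S}U_k\Bigr).
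\]
Consequently, as $X$ ranges over the integer frames,
\begin{equation}\label{eq:rado}
  \max_X\rank XE=\nu-\delta_0,\qquad\max_X\rank_pXE=\nu-\delta_p.
\end{equation}

We use bases of the $L_i$ as coordinates on the space of frames, so that minors
of $XE$ are integer polynomials. To control all primes at once we need the
following form of a known principle, cf.\ \cite{Ek,BDN}.

\begin{lemma}\label{le:sieve}
Let $F_1,\dots,F_s$ be integer polynomials in $m$ variables without a
nonconstant common factor. Suppose that for each prime $p$ there is an integer
point at which not all of them are divisible by $p$. Then every nonempty open
cone $\Omega\subseteq\R^m$ contains an integer point at which their values have
greatest common divisor $1$.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. The common complex zero set $Z$ is empty or has
dimension at most $m-2$. Choose $\xi\in\Z^m\setminus Z$, and let $S$ be the
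finite set of primes dividing all $F_l(\xi)$. By the Chinese remainder theorem
there is a residue class of vectors $\eta$ for which no $p\in S$ divides all
$F_l(\xi+\eta)$. Its points in $\Omega$ contain arbitrarily large grids and are
therefore Zariski dense. The $\eta$ for which the line $\xi+\mathbb{C}\eta$
meets $Z$ lie in an algebraic set of dimension at most $m-1$. So we can choose
$\eta\in\Omega$ in the class such that this line misses $Z$.

Then some $\Z[\tau]$-linear combination of the polynomials $F_l(\xi+\tau\eta)$
is a nonzero integer. Choose a large integer $\tau$ that is $1$ modulo the
primes in $S$, and $0$ modulo all other prime divisors of that combination. The
point $\xi+\tau\eta$ is as required.
\end{proof}

\subsection{Square Systems}

Call a system \emph{square} if $d=\nu$. For a square system put $D(X)=\det XE$,
and let $D_\sigma$ be the value of $D$ at the frame of $\sigma$. Each block is a
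square system with exponent differences in $W_\beta/W_{\beta-1}$. For a frame
$Y$ with rows \eqref{eq:rows}, multilinearity gives
\begin{equation}\label{eq:mean}
  D(Y)=\sum_\sigma D_\sigma\prod_{k\in N}\lambda_{k\sigma(k)}.
\end{equation}
The next two lemmas explain the definition of an obstructed block.

\begin{lemma}\label{le:onesign}
Consider a square system in which no two $D_\sigma$ have opposite signs. If
$D(X)=\pm1$ for an admissible integer frame $X$, then $D_\sigma=\pm1$ for some
selection $\sigma$.
\end{lemma}

\begin{proof}
We use only the following properties of the row lattice
$R\subseteq\bigoplus_iL_i$ of $X$. Its rational span has a basis
\eqref{eq:rows} with all $\lambda_{kj}\ge0$, and $r\mapsto rE$ is an isomorphism
from $R$ onto $\Z^\nu$. We argue by induction on $|T|$, allowing empty sets
$N_i$. For $N=\emptyset$ the empty determinant is $1$.

Define integer linear forms $\mu_k$ on $\Z^\nu$ by $\mu_k(rE)=-r_k$ for
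$r\in R$. They are dual to the rational basis $(y_kE)_{k\in N}$. For
$j\in P_{i(k)}$ put $\Delta_{kj}=e_j-e_k$. Replacing $y_k$ by
$\varepsilon_j-\varepsilon_k$ multiplies $D(Y)\ne0$ by $\mu_k(\Delta_{kj})$. By
\eqref{eq:mean} and the sign hypothesis, $\mu_k(\Delta_{kj})$ is therefore a
nonnegative integer. Moreover,
\begin{equation}\label{eq:one}
  \sum_j\lambda_{kj}\,\mu_k(\Delta_{kj})=\mu_k(y_kE)=1.
\end{equation}

\emph{Case 1: $\mu_k(\Delta_{kj})=1$ for some $k$ and $j$.} Put
$R'=\{r\in R:r_k=0\}$. Then $R'E=\ker\mu_k$ and
$\Z^\nu=\Z\Delta_{kj}\oplus R'E$. Delete the term $k$, and read the exponents in
$\Z^\nu/\Z\Delta_{kj}$. The lattice $R'$ maps isomorphically onto this quotient,
and its span has the basis $(y_l)_{l\ne k}$. Up to a common sign, the
determinants of the new system are the $D_\sigma$ with $\sigma(k)=j$. The
induction hypothesis applies.

\emph{Case 2: no $\mu_k(\Delta_{kj})$ equals $1$.} By \eqref{eq:one} there is a
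selection $\sigma$ with $\lambda_{k\sigma(k)}>0$ and
$\mu_k(\Delta_{k\sigma(k)})=0$ for all $k$. We claim that
$\Delta_{k\sigma(k)}=0$ for some $k$.

Replacing a single row $y_k$ by $\varepsilon_{\sigma(k)}-\varepsilon_k$ makes
\eqref{eq:mean} vanish. There is no cancellation in this sum. Hence $D_\tau=0$
for every selection $\tau$ that agrees with $\sigma$ somewhere and satisfies
$\lambda_{l\tau(l)}>0$ for all $l$. So \eqref{eq:mean} also vanishes if we
replace any nonempty set of rows in this way. This says that all nonempty
principal minors of the matrix
\[
  Q=\bigl(\mu_l(\Delta_{k\sigma(k)})\bigr)_{k,l\in N}
\]
are zero. Draw an arc from $k$ to $l$ when $Q_{kl}\ne0$. A shortest directed
cycle would have no chords and would thus give a nonzero principal minor. So
there is no cycle, and some row of $Q$ is zero. This proves the claim.

We now have $k$ and $j=\sigma(k)$ with $e_j=e_k$. Since $y_kE\ne0$, we have
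$\lambda_{kj}<1$. The map $\pi(r)=r-r_j(\varepsilon_j-\varepsilon_k)$ removes
the coordinate $j$ and satisfies $\pi(r)E=rE$. Thus $\pi(R)$ maps isomorphically
onto $\Z^\nu$. Its span has the basis
\[
  y_k'=\frac{\pi(y_k)}{1-\lambda_{kj}},\qquad
  y_l'=\pi(y_l)+\lambda_{lj}y_k'\quad(l\ne k),
\]
where $\lambda_{lj}=0$ if $i(l)\ne i(k)$. This basis again has the form
\eqref{eq:rows} with nonnegative coefficients. Apply the induction hypothesis to
the system without the term $j$, whose selections are selections of the original
system.
\end{proof}

\begin{lemma}\label{le:twosigns}
Consider a square system with the following properties.
\begin{enumerate}[(a)]
\item $\dim V_J\ge\nu(J)+1$ for every nonempty proper subset $J$ of the
  inequalities.
\item For each prime $p$, some integer frame $X$ has $p\nmid D(X)$.
\item Two of the $D_\sigma$ have opposite signs.
\end{enumerate}
Then $D(X)=1$ for some admissible integer frame $X$.
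\end{lemma}

\begin{proof}
Perturb the two selections in (c) to generic rational, strictly admissible
frames in normal form, and pass from one to the other one row at a time. By
genericity $D$ is nonzero at each step, so it changes sign at some step. Say
that this step changes row $k$ from $y'$ to $y''$.

Write a frame as $(y,X')$, where $y$ is row $k$. Let $\Omega$ be the set of all
$X'$ such that
\[
  D(y',X')\,D(y'',X')<0
\]
and $(y,X')$ is strictly admissible for all $y$ in the segment $[y',y'']$. This
is a nonempty open cone. The coefficients of the linear form $y\mapsto D(y,X')$
on $L_{i(k)}$ are integer polynomials in $X'$.

Suppose that they have a nonconstant common factor, which involves some row
$l\ne k$. As $D$ is linear in row $l$, the cofactor in $D$ does not involve that
row. So whenever the other $\nu-2$ rows are fixed, $D$ is a bilinear form of
rank at most one in rows $k$ and $l$. On the other hand, by (a), (b), and Rado's
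theorem, $XE$ is still generically nonsingular if both of these rows are taken
from $L_{i(k)}$, or both from $L_{i(l)}$. Hence, for generic values of the other
rows, the quotient of $\Q^\nu$ by their images is a plane, and each of
$L_{i(k)}E$ and $L_{i(l)}E$ spans this plane. Then the bilinear form has rank
two, a contradiction.

By (b) and Lemma~\ref{le:sieve}, there are now an integer $X'\in\Omega$ and
$y^1\in L_{i(k)}$ with $D(y^1,X')=1$. The form $D(\,\cdot\,,X')$ has a rational
zero in $[y',y'']$. Let $y^0\in L_{i(k)}$ be a positive multiple of this zero.
For a large integer $m$, the frame $(y^1+my^0,X')$ is admissible, and $D$ has
the value $1$ on it.
\end{proof}

\subsection{Proof of the Main Theorem}

Put $a_\Q=\delta_0$ and $a_\Z=\max\{\delta_*,\delta_0+\omega\}$. By
Lemmas~\ref{le:lower} and~\ref{le:upper} it suffices to show that every
admissible integer frame has $\gen_K(X)\ge a_K$, and that some feasible integer
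frame has $\gen_K(X)\le a_K$.

For $K=\Q$ both statements follow from \eqref{eq:gen} and \eqref{eq:rado},
because a nonempty open cone contains integer frames of generic rank. From now
on let $K=\Z$. We call $I_0$ the \emph{head} and the complement of $I_q$ the
\emph{tail}.

\paragraph{Step 1: Frames of rank $\nu-\delta_0$ modulo a prime.}
Let $X$ be an integer frame with $\rank_pXE\ge\nu-\delta_0$. The rows of $XE$
belonging to $I_\beta$ lie in $W_\beta$, which is a direct summand of $\Z^d$ of
rank $\nu(I_\beta)-\delta_0$. Deleting the other $\nu-\nu(I_\beta)$ rows lowers
the rank by at most their number. So the rows of $I_\beta$ span
$W_\beta/pW_\beta$. Counting dimensions, we obtain that modulo $p$
\begin{enumerate}[(A)]
\item the rows of the head span $W_0$;
\item the rows of each block $J_\beta$ form a basis of $W_\beta/W_{\beta-1}$;
\item the rows of the tail are independent in $\Z^d/W_q$.
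\end{enumerate}
Conversely, (A), (B), and (C) together imply $\rank_pXE=\nu-\delta_0$.

\paragraph{Step 2: The lower bound.}
Let $X$ be an admissible integer frame. By \eqref{eq:gen} and \eqref{eq:rado} we
have $\gen_\Z(X)\ge\delta_*\ge\delta_0$. If $\gen_\Z(X)=\delta_0$, then (B)
holds for all primes. So $X$ restricts on each block to an admissible frame of
determinant $\pm1$. By Lemma~\ref{le:onesign}, no block is obstructed. Hence
$\gen_\Z(X)\ge\delta_0+\omega$ in all cases.

\paragraph{Step 3: The upper bound up to one.}
We use the following observation. If the generic rank of $XE$ is at least $\rho$
after deleting any one row, then its $\rho\times\rho$ minors have no nonconstant
common factor. Indeed, such a factor would involve some row, while some nonzero
minor avoids that row.

Take $\rho=\nu-\max\{\delta_*,\delta_0+1\}$. If $\rho\le0$, every feasible
integer frame has $\gen_\Z(X)\le\nu-\rho$. Otherwise the observation applies,
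since $\rho$ is smaller than the generic rank. By \eqref{eq:rado}, each prime
$p$ admits an integer frame with $\rank_pXE\ge\rho$. Apply Lemma~\ref{le:sieve}
to the $\rho\times\rho$ minors and the cone of strictly admissible feasible
frames. We obtain a feasible integer frame with
\[
  \gen_\Z(X)\le\max\{\delta_*,\delta_0+1\}.
\]
This finishes the proof unless $\delta_*=\delta_0$ and $\omega=0$.

\paragraph{Step 4: The remaining case.}
Assume that $\delta_*=\delta_0$ and $\omega=0$. By \eqref{eq:rado} and Step~1,
each prime $p$ admits an integer frame satisfying (A), (B), and (C). We choose
the head, the blocks, and the tail separately so that these conditions hold for
all primes at once.

Suppose that the head is nonempty. No proper subset of $I_0$ is critical. So
deleting one row of the head lowers its deficiency to at most $\delta_0-1$. By
Rado's theorem, its generic rank remains $\rho=\nu(I_0)-\delta_0$. The
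observation in Step~3 applies to the $\rho\times\rho$ minors of the head. The
head is solvable, being a subsystem of $f$. So Lemma~\ref{le:sieve} yields a
feasible integer frame for the head that satisfies (A) for all primes.

Next consider a block $J_\beta$. If some $D_\sigma$ is $\pm1$, take the frame of
$\sigma$. Otherwise two of the $D_\sigma$ have opposite signs, because
$\omega=0$. No critical set lies strictly between $I_{\beta-1}$ and $I_\beta$,
which gives hypothesis (a) of Lemma~\ref{le:twosigns}. Hypothesis (b) is
condition (B). In both cases we obtain an admissible integer frame for the block
that satisfies (B) for all primes.

Finally suppose that the tail is nonempty, and read its exponents modulo $W_q$.
No proper superset of $I_q$ is critical. So every nonempty subset $J$ of the
tail spans a space of dimension at least $\nu(J)+1$. By Rado's theorem, the rows
of the tail are generically independent, even if we add a second row from any
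one $L_i$.

Suppose that the maximal minors of the tail have a nonconstant common factor
$F$, involving row $l$. The minors are linear forms in row $l$, and hence so is
$F$. Choose values for the rows, with two candidates for row $l$, such that all
their images together are independent. Some nontrivial linear combination of the
two candidates makes $F$ vanish. With this combination as row $l$ the images are
still independent, a contradiction. So Lemma~\ref{le:sieve} yields an admissible
integer frame for the tail that satisfies (C) for all primes.

The assembled frame $X$ is admissible, and $\gen_\Z(X)=\delta_0$ by Step~1. To
see that it is feasible, choose $n$ such that the entries of $YEn$ belonging to
the head are positive. By (B) and (C), the other rows of $YE$ are linearly
independent modulo $V_{I_0}$. So adding to $n$ a suitable vector orthogonal to
$V_{I_0}$ makes the other entries positive as well. \qed

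\subsection{Examples}

\begin{example}
Both trinomials of the introduction have $\delta_*=0$ and form a single block.
The determinants are $3$ and $-2$ for $g$, but $3$ and $2$ for $h$. So only $h$
is obstructed, and $\add_\Z(g)=0$ while $\add_\Z(h)=1$.
\end{example}

\begin{example}
The system $(c_1x_1^2-c_2,\ c_3x_2^2-c_4)$ has $\delta_0=0$ and
$\delta_*=\delta_2=2$. Without roots it needs two additions. After replacing
$x_2^2$ by $x_2^3$ we have $\delta_*=1$, and one addition serves both
inequalities.
\end{example}

\begin{example}
In Example~\ref{ex:run} we have $\delta_0=\delta_*=1$. The only critical set is
$\{1,2\}$, so there are no blocks. Hence exactly one addition is needed, with or
without roots. Explicitly, put
\[
  q_1=\frac{c_{15}}{c_{11}},\quad q_2=\frac{c_{15}}{c_{13}},\quad
  q_3=\frac{c_{23}}{c_{24}},\quad m=\frac{q_1^2}{q_2^{11}q_3^6},\quad
  t=m+\frac1m,
\]
and take $x_1=q_1q_2^{-4}q_3^{-2}t^{-12}$ and
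$x_2=q_1^2q_2^{-10}q_3^{-5}t^{-11}$. Then
\[
  \frac{c_{15}x_2^2}{c_{11}x_1^5}=t^{38},\qquad
  \frac{c_{15}x_2^2}{c_{13}x_1^2}=mt^2,\qquad
  \frac{c_{23}x_1^2}{c_{24}x_2^3}=m^{-2}t^9.
\]
All three ratios exceed $2$, so $f_1>0$ and $f_2>0$.
\end{example}

\section{Monomial Solutions and Complexity}\label{sec:cons}

Call a parametric positive solution \emph{monomial} if each of its coordinates
is a positive constant times some $c^b$. By Theorem~\ref{th:main}, a solvable
system has a monomial solution with exponents in $K$ if and only if
$\add_K(f)=0$. We discuss the two choices of $K$ in turn. Exponents in the input
are encoded in binary.

\subsection{Rational Exponents}

\begin{corollary}\label{co:mono}
A signed parametric system has a monomial solution with rational exponents if
and only if every $f_i$ has a positive term and
\[
  \nu(I)\le\dim V_I\quad\text{for all }I\subseteq\{1,\dots,u\}.
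\]
This can be decided in polynomial time. For solvable $f$, the number
$\add_\Q(f)$ can be computed in polynomial time.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{th:main}. Conversely, if all $P_i$ are
nonempty, the strictly admissible frames form a nonempty open cone. If also
$\delta_0=0$, this cone contains an integer frame with $\rank XE=\nu$. Such a
frame is feasible, and Lemma~\ref{le:upper} applies with $a=0$.

By Rado's theorem, $\nu-\delta_0$ is the largest size of a linearly independent
family of exponent differences that takes at most $|N_i|$ members from each
$f_i$. Matroid intersection \cite[Ch.~41]{Sch} finds such a family in polynomial
time.
\end{proof}

Solvability is not assumed in the first statement. So the corollary also gives a
polynomial-time sufficient test for the success of the subtropical methods
\cite{St,FOSV}, one that needs no SMT solver.

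\subsection{Integer Exponents}

\begin{corollary}\label{co:np}
\begin{enumerate}[(i)]
\item The number $\delta_*$ can be computed in polynomial time. For solvable $f$
  we have $\delta_*\le\add_\Z(f)\le\delta_*+1$.
\item Given $f$ and $a$, it is NP-complete to decide whether $f$ is solvable
  with $\add_\Z(f)\le a$.
\item It is NP-complete to decide whether $f$ has a monomial solution with
  integer exponents. Hardness holds for solvable systems with $\delta_*=0$ whose
  polynomials are multilinear, with one negative term and at most three positive
  terms each.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The inequalities follow from Theorem~\ref{th:main}. The independent family
found in the proof of Corollary~\ref{co:mono} has a nonzero maximal minor $m$ of
polynomial bit length. We have $\delta_p=\delta_0$ whenever $p\nmid m$. For the
other primes we avoid factoring by the method of \cite{D5}.

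If $|m|>1$, run matroid intersection with Gaussian elimination modulo $m$ as the
independence test. If a nonzero entry turns out not to be invertible, we obtain
a proper factorization of $m$ and restart with both factors. Otherwise the run
is valid modulo every prime divisor of $m$ and yields their common value
$\delta_p$. There are $O(\log|m|)$ runs.

(ii) and (iii) We first show membership in NP. Solvability has a certificate
\eqref{eq:HS} of polynomial size. The function $I\mapsto\dim V_I-\nu(I)$ is
submodular. So a maximal chain of critical sets can be found in polynomial time
by submodular minimization \cite[Ch.~45]{Sch}, inserting sets into the chain as
long as possible. Bases of the lattices $W_\beta/W_{\beta-1}$ are obtained from
Hermite normal forms. By Theorem~\ref{th:main} it remains to check
$\delta_*\le a$ and, if $a=\delta_0$, to certify $\omega=0$. For the latter we
guess, for each block, either one selection with determinant $\pm1$ or two with
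determinants of opposite signs.

For hardness we reduce from 3-SAT. Take a formula in which no clause contains
complementary literals, and add a unit clause with a new variable. Introduce an
unknown $x_0$, an unknown $x_v$ for each Boolean variable $v$, and an unknown
$x_C$ for each clause $C$. Consider the following system, where each term
carries its own parameter, omitted from the display:
\begin{gather*}
  f_0=x_0\prod_Cx_C-1,\qquad f_v=x_v+\frac{x_v}{x_0}-1,\\
  f_C=\sum_{\neg v\in C}\frac{x_C}{x_v}+\sum_{v\in C}\frac{x_Cx_v}{x_0}-1.
\end{gather*}
The system is square, and it becomes multilinear after clearing denominators.
Let $\eta_0$, $\eta_v$, $\eta_C$ be the unit vectors of the exponent lattice.

A selection picks in $f_v$ the difference $\eta_v-\theta_v\eta_0$ with
$\theta_v\in\{0,1\}$, which we read as the truth value of $v$. In $f_C$ it picks
a literal, with difference $\eta_C-\eta_v$ for $\neg v$ and
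$\eta_C+\eta_v-\eta_0$ for $v$. These rows are unitriangular in the columns
$\eta_v$, $\eta_C$. Modulo them, $\eta_C$ equals $\eta_0$ if the picked literal
is false, and $0$ if it is true. Reducing the row $\eta_0+\sum_C\eta_C$ of $f_0$
gives
\[
  D_\sigma=1+\#\{\,C:\text{the literal picked in $C$ is false}\,\}.
\]
Changing the value of the new variable changes $D_\sigma$ by one. So no prime
divides all $D_\sigma$, and $\delta_*=0$. By Corollary~\ref{co:mono} the system
is solvable.

If the formula is satisfiable, then some $D_\sigma$ is $1$. The frame of
$\sigma$ is then feasible, and Lemma~\ref{le:upper} gives a monomial solution
with integer exponents. Conversely, such a solution gives an admissible integer
frame with $D(X)=\pm1$ by Lemma~\ref{le:lower}. All $D_\sigma$ are positive, so
Lemma~\ref{le:onesign} yields a selection with $D_\sigma=1$. This selection
describes a satisfying assignment.
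\end{proof}

In other words, for a solvable system the exponents reveal the least number of
additions in a rational solution to within one in polynomial time, and this
error cannot be removed unless $\mathrm{P}=\mathrm{NP}$.

\begin{thebibliography}{99}

\bibitem{BDG} F.~Bihan, A.~Dickenstein, and M.~Giaroli. Sign conditions for the
existence of at least one positive solution of a sparse polynomial system.
arXiv:1908.05503.

\bibitem{BDN} A.~Bodin, P.~D\`ebes, and S.~Najib. Prime and coprime values of
polynomials. \emph{Enseign. Math.} 66, 2020.

\bibitem{D5} J.~Della Dora, C.~Dicrescenzo, and D.~Duval. About a new method for
computing in algebraic number fields. In \emph{Proc. EUROCAL}, 1985.

\bibitem{DM} A.~Deshpande and S.~M\"uller. Existence of a unique, nondegenerate
solution to parametrized systems of generalized polynomial equations.
arXiv:2409.11288.

\bibitem{Du} R.~J. Duffin. Linearizing geometric programs. \emph{SIAM Review}
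12, 1970.

\bibitem{Ek} T.~Ekedahl. An infinite version of the Chinese remainder theorem.
\emph{Comment. Math. Univ. St. Pauli} 40, 1991.

\bibitem{FKS} H.~Fleischner, O.~Kullmann, and S.~Szeider. Polynomial-time
recognition of minimal unsatisfiable formulas with fixed clause-variable
difference. \emph{Theoret. Comput. Sci.} 289, 2002.

\bibitem{FOSV} P.~Fontaine, M.~Ogawa, T.~Sturm, and X.~T. Vu. Subtropical
satisfiability. In \emph{Proc. FroCoS}, 2017. arXiv:1706.09236.

\bibitem{GK} D.~Grigoriev and M.~Karpinski. Computing the additive complexity of
algebraic circuits with root extracting. \emph{SIAM J. Comput.} 27, 1998.

\bibitem{HS} H.~Hong and T.~Sturm. Positive solutions of systems of signed
parametric polynomial inequalities. arXiv:1804.09705, 2018.

\bibitem{Ke} Z.~M. Kedem. The reduction method for establishing lower bounds on
the number of additions. Technical Memo MIT-LCS-TM-048, 1974.

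\bibitem{KK} D.~G. Kirkpatrick and Z.~M. Kedem. Addition requirements for
rational functions. \emph{SIAM J. Comput.} 6, 1977.

\bibitem{Mu} K.~Murota. \emph{Matrices and Matroids for Systems Analysis}.
Springer, 2000.

\bibitem{Pe} H.~Perfect. A generalization of Rado's theorem on independent
transversals. \emph{Proc. Cambridge Philos. Soc.} 66, 1969.

\bibitem{Ra} R.~Rado. A theorem on independence relations. \emph{Quart. J. Math.
Oxford} 13, 1942.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and
Efficiency}. Springer, 2003.

\bibitem{St} T.~Sturm. Subtropical real root finding. In \emph{Proc. ISSAC},
2015.

\end{thebibliography}

\end{document}
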